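\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\vec}{\overline}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Fs}{\mathbf{F}}
\newcommand{\Gs}{\mathbf{G}}
\newcommand{\MLMS}{\ensuremath{\mathbf{MLMS}}}
\newcommand{\MLMSEQ}{\ensuremath{\mathbf{MLMS}^{\approx}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\NEXP}{\ensuremath{\mathrm{NEXPTIME}}}
\newcommand{\coNEXP}{\ensuremath{\mathrm{coNEXPTIME}}}
\newcommand{\TOWER}{\ensuremath{\mathrm{TOWER}}}
\newcommand{\apart}{\mathsf{apart}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\diff}{\mathsf{diff}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
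\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{The Logic of Mention-Some with Function Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modality $\Box^x$, read as $\exists x\Box$, was proposed by Wang as the common core of the logics of knowing how, knowing what and knowing why. Over arbitrary frames, and without equality or function symbols, its logic is \PSPACE-complete, and a satisfiable formula of length $n$ has a model with at most $n$ objects. We determine how far these results extend to each finite signature of rigid function symbols, still over arbitrary frames. Without equality, the logic is always decidable and has the finite model property. However, two unary symbols, or one symbol of higher arity, make satisfiability \coNEXP-complete. The number of objects needed in the worst case is exponential for one unary symbol, doubly exponential for several, and triply exponential once some symbol is not unary. With equality, satisfiability is \PSPACE-complete if there are no function symbols. With equality and one unary symbol, it is \PSPACE-complete over increasing domains but \TOWER-complete over constant domains, and with equality and any other non-empty signature it is undecidable. Adding non-rigid symbols changes none of the complexity results.
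\end{abstract}

\section{Introduction}

Many kinds of knowledge consist in having a witness. An agent who knows how to reach a goal has a plan, and one who knows why something holds has an explanation. Wang \cite{Wang17} isolated this \textit{mention-some} pattern in a single modality $\Box^x$, with the meaning of $\exists x\Box$, and added it to the quantifier-free predicate language. The resulting logic \MLMS\ is undecidable over S5 frames. Over arbitrary frames it is as tame as propositional modal logic: a tableau method decides satisfiability in \PSPACE, and a satisfiable formula of length $n$ has a finite tree model with at most $n$ objects.

Witnesses usually have structure. Plans are composed, proofs are applied to each other, and messages are encrypted. To say ``I know a key such that the server accepts $y$ encrypted with it'' one writes $\Box^x\mathit{Accepts}(\mathit{enc}(y,x))$, where $\mathit{enc}$ is \textit{rigid}: it denotes the same operation at all worlds. In full first-order modal logic, a function symbol can be traded for a predicate and equality. Wang points out that this coding is not at hand in his fragment. He postpones constants and function symbols, and he conjectures that the tableau method extends to equality.

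In this paper we settle these questions over arbitrary frames. The outcome is in the table below. Its last column gives the number of objects needed, in the worst case, to satisfy an equality-free formula of length $n$, where $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The three middle columns give the class for which satisfiability is complete.

\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}
\hline
rigid function symbols & without $\approx$, & with $\approx$, & with $\approx$, & objects,\\
 & either domain & increasing & constant & without $\approx$\\
\hline
none & \PSPACE\ \cite{Wang17,PRW18} & \PSPACE & \PSPACE & $\leq n$ \cite{Wang17}\\
one, unary & \PSPACE & \PSPACE & \TOWER & $\exp_1(\Theta(n))$\\
several, all unary & \coNEXP & $\Pi^0_1$ & $\Pi^0_1$ & $\exp_2(\Theta(n))$\\
some of arity $\geq 2$ & \coNEXP & $\Pi^0_1$ & $\Pi^0_1$ & $\exp_3(\Theta(n))$\\
\hline
\end{tabular}
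\end{center}

\noindent The main points are the following.
\begin{itemize}
\item Without equality, decidability and the finite model property survive all function symbols, with no restriction on predicates, variables or alternation (Theorem~\ref{thm.upper}).
\item Both quantitative bounds of \cite{Wang17} are replaced by much larger ones, which are exact. The lower bounds need only one unary predicate and a fixed number of variables (Theorems~\ref{thm.hard} and~\ref{thm.size}). Note the direction of the complexity result: it is \textit{validity} that is \NEXP-complete. With a binary symbol, every unsatisfiable formula has a refutation of exponential size, while a satisfiable one may need triply exponentially many objects.
\item Equality alone is harmless, as conjectured. Equality together with one unary symbol separates increasing from constant domains by a non-elementary gap, and any more function symbols give undecidability (Section~\ref{sec.eq}).
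\end{itemize}

The work following \cite{Wang17} has mostly varied the way in which quantifiers and modalities are bundled. Padmanabha, Ramanujam and Wang \cite{PRW18} showed that \MLMS\ has the same satisfiable formulas over constant and increasing domains. Combinations of bundles were classified in \cite{LPRW23}, and Joshi and Padmanabha \cite{JP25} treat the case left open there for increasing domains. These results concern relational languages without equality. Non-rigid constants have been studied for monodic fragments \cite{Artale25}, which restrict the free variables under a modality and so do not contain \MLMS. We know of no earlier complexity results for a bundled fragment with function symbols.

Several of our tools come from outside modal logic. Kozen \cite{Kozen81} proved that validity of positive first-order sentences is in NP, and Bova and Mogavero \cite{BM17} constructed finite algebras in which given terms can be made equal only if they are unifiable. Lemma~\ref{lem.neg} is a version of these two results, which we prove directly because we need size bounds that depend on the signature. The complexity pattern without equality parallels that of non-recursive logic programs \cite{DV97,VV98}. The \TOWER\ and $\Pi^0_1$ entries follow, through translations, from classical results on the decision problem \cite{BGG97}.

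Section~\ref{sec.ls} fixes the definitions. Sections~\ref{sec.sat} and~\ref{sec.low} give the upper and lower bounds without equality. Equality is added in Section~\ref{sec.eq} and non-rigid symbols in Section~\ref{sec.nr}.

\section{Syntax and Semantics}\label{sec.ls}

We have countably many variables, and countably many predicate symbols of each arity, including $0$. A \textit{signature} $\Fs$ is a fixed finite set of function symbols of positive arity.\footnote{Rigid constants need no separate treatment. For satisfiability they behave as free variables, as one sees by passing to the submodel generated by the world of evaluation.} Its \textit{level} is $0$ if it is empty, $1$ if it consists of one unary symbol, $2$ if it consists of two or more unary symbols, and $3$ if it contains a symbol of arity at least two.

\begin{definition}[Language $\MLMSEQ(\Fs)$] With $f\in\Fs$, terms and formulas are given by
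$$t::=x\mid f(t,\dots,t)\qquad\qquad \phi::=t\approx t\mid P\vec{t}\mid\neg\phi\mid(\phi\land\phi)\mid\Box^x\phi.$$
The formulas without $\approx$ form the language $\MLMS(\Fs)$.
\end{definition}

The modality $\Box^x$ binds $x$, and $\Diamond^x$ stands for $\neg\Box^x\neg$. We write $\Box$ and $\Diamond$ for $\Box^u$ and $\Diamond^u$, where $u$ is a variable reserved for this purpose. The \textit{length} of a formula is its number of symbols, a variable counting as one symbol.

An \textit{algebra} is a non-empty set with an operation for each symbol of $\Fs$. The \textit{term algebra} $T(C)$ consists of the terms built from a set $C$ of generators. An assignment $\sigma$ into an algebra extends to terms as usual.

\begin{definition}
An \textit{(increasing domain) model} is a tuple $\M=\langle W,D,\delta,R,\rho\rangle$. Here $W$ is a non-empty set, $R\subseteq W\times W$, and $D$ is an algebra. Each $D_w=\delta(w)$ is a subalgebra of $D$, with $D_w\subseteq D_v$ whenever $wRv$, and $\rho(P,w)\subseteq D^k$ for $k$-ary $P$. The model has \textit{constant domain} if $D_w=D$ for all $w$. Besides the Boolean clauses, truth is defined by
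$$\begin{array}{|rcl|}
\hline
\M,w,\sigma\vDash s\approx t&\Leftrightarrow&\sigma(s)=\sigma(t)\\
\M,w,\sigma\vDash Pt_1\cdots t_k&\Leftrightarrow&(\sigma(t_1),\dots,\sigma(t_k))\in\rho(P,w)\\
\M,w,\sigma\vDash\Box^x\phi&\Leftrightarrow&\text{for some $a\in D_w$ and all $v$ with $wRv$: }\M,v,\sigma[x\mapsto a]\vDash\phi\\
\hline
\end{array}$$
\end{definition}

Thus $\Diamond^x\phi$ means $\forall x\Diamond\phi$. When we evaluate at $w$, the assignment always takes its values in $D_w$. A formula is \textit{satisfiable} if it is true at some world of some model under such an assignment. For $\Fs=\emptyset$ these are the definitions of \cite{Wang17}. No condition is imposed on $R$ anywhere in this paper.

A set of formulas is \textit{realizable over} $(A,\sigma)$ if all its members are true under $\sigma$ at some one world of a constant domain model whose algebra is $A$.

Completeness refers to polynomial-time many-one reductions, except that we use elementary reductions for \TOWER\ \cite{Schmitz16} and computable ones for $\Pi^0_1$. All our languages contain propositional modal logic, so their satisfiability problems are \PSPACE-hard \cite{Ladner77}.

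\section{Satisfiability of $\MLMS(\Fs)$}\label{sec.sat}

\subsection{From tableaux to first-order sentences}

The tableau of \cite{Wang17} treats $\Diamond^y\psi$ by opening one branch for each name in use. With function symbols there are infinitely many names. We therefore leave $y$ uninstantiated, and express the existence of an open tableau by a first-order sentence about the algebra. This first step allows equality.

Fix $\phi\in\MLMSEQ(\Fs)$, of length $n$. As in \cite{Wang17}, at a linear cost we may assume that $\phi$ is in \textit{positive normal form}, i.e., built from literals by $\land,\lor,\Box^x,\Diamond^x$. We may also assume that it is \textit{clean}, i.e., no variable is bound twice or is both bound and free. By a subformula we mean an occurrence in $\phi$.

A \textit{resolution} of a set $\Gamma$ of subformulas is obtained by repeatedly replacing a conjunction by both conjuncts and a disjunction by one disjunct, until only literals and modal formulas remain. Given a resolution $\Delta$, we always write $\Box^{x_1}\phi_1,\dots,\Box^{x_k}\phi_k$ for its box formulas. For $\Diamond^y\psi\in\Delta$ we put $\Delta_\psi=\{\phi_1,\dots,\phi_k,\psi\}$. Only the sets $\Gamma$ reached from $\{\phi\}$ by steps $\Gamma\mapsto\Delta_\psi$ will be considered. By cleanness, $x_1,\dots,x_k,y$ are distinct, and each occurs only inside the formula that binds it.

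\begin{definition}
Let $L(\Delta)$ be the conjunction of the equality literals in $\Delta$ and of the formulas $\bigvee_i s_i\not\approx t_i$, one for each pair $P\vec{s},\neg P\vec{t}$ in $\Delta$. By recursion on modal depth, let
$$S(\Gamma)=\bigvee_{\Delta\text{ a resolution of }\Gamma}\Big(L(\Delta)\land\exists x_1\cdots\exists x_k\bigwedge_{\Diamond^y\psi\in\Delta}\forall y\,S(\Delta_\psi)\Big).$$
Empty conjunctions are $\top$ and empty disjunctions are $\bot$. The sentence $S_\phi$ is the existential closure of $S(\{\phi\})$.
\end{definition}

\begin{lemma}\label{lem.tab}
$\Gamma$ is realizable over $(A,\sigma)$ iff $A,\sigma\vDash S(\Gamma)$. If $A$ is finite, the model can be taken to be a finite tree. The sentence $S_\phi$ has quantifier rank at most $n$ and can be computed in time $2^{O(n)}$.
\end{lemma}
\begin{proof}
We use induction on modal depth. Suppose $\M,w,\sigma\vDash\Gamma$, where $\M$ has constant domain $A$. Some resolution $\Delta$ is true at $w$, and then $L(\Delta)$ holds. Let $a_i$ be a witness for $\Box^{x_i}\phi_i$. For each $\Diamond^y\psi\in\Delta$ and $b\in A$, some successor of $w$ satisfies $\psi$ under $\sigma[y\mapsto b]$. By cleanness it satisfies $\Delta_\psi$ under $\sigma[\vec{x}\mapsto\vec{a},y\mapsto b]$. The induction hypothesis gives $A,\sigma\vDash S(\Gamma)$.

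Conversely, let $\Delta$ and $\vec{a}$ witness $S(\Gamma)$. For each $\Diamond^y\psi\in\Delta$ and $b\in A$, take a pointed model realizing $\Delta_\psi$ over $(A,\sigma[\vec{x}\mapsto\vec{a},y\mapsto b])$. Make their sets of worlds disjoint, and add a root $w$ whose successors are their designated worlds. Put $\rho(P,w)=\{\sigma(\vec{s})\mid P\vec{s}\in\Delta\}$. The literals of $\Delta$ hold at $w$ by $L(\Delta)$, and the diamond formulas hold by construction. Every successor satisfies $\phi_i$ under $\sigma[x_i\mapsto a_i]$, by cleanness, so the box formulas hold too. If $A$ is finite, this builds a finite tree.

Each variable is quantified at most once along a branch of $S_\phi$, which bounds the rank. The occurrences of formulas $L(\Delta)$ in $S_\phi$ correspond to sequences $\Delta_0,\Diamond^{y_0}\psi_0,\Delta_1,\dots,\Delta_j$ of successive choices. The members of $\Delta_i$ lie under exactly $i$ modalities of $\phi$. Hence such a sequence is determined by two sets of subformulas, namely $\bigcup_i\Delta_i$ and the set of chosen diamonds. So there are at most $4^n$ sequences, and each contributes polynomially many symbols.
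\end{proof}

Without equality, constant domains are enough. For $\Fs=\emptyset$ this is a result of \cite{PRW18}.

\begin{lemma}\label{lem.const}
Every satisfiable $\MLMS(\Fs)$-formula is satisfiable in a constant domain model.
\end{lemma}
\begin{proof}
Given $\M=\langle W,D,\delta,R,\rho\rangle$, let $T=T(D\times\mathbb{N})$. A \textit{chart for $w$} is a map $h$ onto $D_w$ whose domain is a subset of $D\times\{0,\dots,j\}$ for some $j$. It extends to a homomorphism $h:T_h\to D_w$, where $T_h\subseteq T$ is generated by its domain. Define $\M'$, with constant domain $T$, as follows. The worlds are the pairs $(w,h)$ with $h$ a chart for $w$. The world $(w,h)$ sees $(v,h')$ iff $wRv$ and $h\subseteq h'$. The predicate $P$ holds of $\vec{t}$ at $(w,h)$ iff $\vec{t}$ lies in $T_h$ and $h(\vec{t})\in\rho(P,w)$.

We show, for $\chi\in\MLMS(\Fs)$ in positive normal form and $\sigma$ with values in $T_h$, that
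$$\M,w,h\circ\sigma\vDash\chi\quad\text{implies}\quad\M',(w,h),\sigma\vDash\chi.$$
This suffices, because $h$ is onto. Literals and Boolean cases are immediate. If $a$ witnesses $\Box^x\psi$ at $w$, then any generator $c$ with $h(c)=a$ witnesses it at $(w,h)$, since the chart of every successor extends $h$.

For $\Diamond^y\psi$, let $t\in T$. Extend $h$ to a chart $h_1$ for $w$ that is defined on the finitely many generators in $t$. Some successor $v$ of $w$ satisfies $\psi$ with $y\mapsto h_1(t)$. As $D_w\subseteq D_v$, we can extend $h_1$ to a chart $h'$ for $v$, using a fresh copy of $D$. By induction, $(v,h')$ satisfies $\psi$ under $\sigma[y\mapsto t]$.
\end{proof}

\subsection{Negative sentences}

Call a first-order formula \textit{negative} if it is built from $\top$, $\bot$ and disequations $s\not\approx t$ by $\land,\lor,\exists,\forall$. If $\phi$ has no equality, then $S_\phi$ is negative. At a linear cost, a negative sentence can be put in the \textit{standard form}
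$$\Psi=\exists z_0\,Q_1z_1\cdots Q_pz_p\,\chi,$$
with distinct variables and $\chi$ quantifier-free and negative. Let $\U$ be the set consisting of $z_0,\dots,z_p$ and all subterms occurring in $\chi$. The next definition is the usual graph criterion for unifiability \cite{PW78}, with a condition for the quantifier prefix (cf.\ \cite{Miller92}).

\begin{definition}
For an equivalence relation $E$ on $\U$, consider the graph on its classes with an edge from $[f(\vec{s})]$ to each $[s_i]$, for every $f(\vec{s})\in\U$. We call $E$ a \textit{refutation} of $\Psi$ if:
\begin{itemize}
\item[(R1)] $f(\vec{s})\mathrel{E}g(\vec{t})$ implies that $f=g$ and $s_i\mathrel{E}t_i$ for all $i$;
\item[(R2)] no existential variable is related to another existential variable or to a compound term;
\item[(R3)] the graph is acyclic;
\item[(R4)] if $y$ is universal, $x$ is existential, and there is a path of length $\geq0$ from $[y]$ to $[x]$, then $x$ precedes $y$ in the prefix;
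\item[(R5)] $\chi$ is false when $\approx$ is read as $E$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem.neg}
Let $\Fs\neq\emptyset$. For each $N\geq 1$ there is a finite algebra $A_N$ such that, for every negative sentence $\Psi$ in standard form of length at most $N$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Psi$ has a refutation;
\item[(ii)] $\Psi$ is false in every algebra;
\item[(iii)] $\Psi$ is false in $A_N$.
\end{itemize}
The size of $A_N$ is $O(N^3)$, $2^{O(N\log N)}$ or $2^{2^{O(N)}}$, if the level of $\Fs$ is $1$, $2$ or $3$ respectively.
\end{lemma}
\begin{proof}
\textbf{The algebra.} Let $r$ be the largest arity in $\Fs$ and let $B=1+r+\dots+r^{2N}$. A term has at most $B$ positions of depth $\leq2N$, the root having depth $0$. Let $T=T(C)$ with $|C|=NB+1$.

Define by recursion the \textit{colour} of $t\in T$: it is the least natural number that is not the colour of a subterm of $t$ at one of the depths $1,\dots,N$. Colours are smaller than $B$. The \textit{label} of a term consists of its colour and its head, which is a function symbol or a generator. Write $s\sim_kt$ if $s$ and $t$ have the same positions of depth $\leq k$, and their subterms at each such position have the same label.

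If $s_i\sim_{2N}t_i$ for all $i$, then the same colours occur at depths $1,\dots,N$ in $f(\vec{s})$ and in $f(\vec{t})$. So these two terms get the same colour, and $f(\vec{s})\sim_{2N}f(\vec{t})$. Thus $\sim_{2N}$ is a congruence, and we let $A_N=T/{\sim_{2N}}$.

A class is determined by a list of at most $B$ labels, and there are at most $B(|\Fs|+|C|)$ labels. At level $2$ we have $B=2N+1$, and at level $3$ we have $B=2^{O(N)}$, which gives the two bounds. At level $1$, the colour of $f^j(c)$ is $j\bmod(N+1)$, and for $j>2N$ it determines the class. So there are at most $(2N+1)|C|+N+1=O(N^3)$ classes.

\textbf{From (i) to (ii).} Let $E$ be a refutation. Using (R3), assign by recursion a term $\tau X$ to each class $X$. If $X$ contains an existential variable $x$, let $\tau X=x$. If $X$ contains $f(s_1,\dots,s_k)$, let $\tau X=f(\tau[s_1],\dots,\tau[s_k])$. Otherwise let $\tau X=z_0$. This is unambiguous by (R1) and (R2). By induction on $s\in\U$, substituting $\tau[y]$ for every universal variable $y$ turns $s$ into $\tau[s]$.

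By (R4), $\tau[y]$ contains only existential variables that precede $y$. So in the evaluation game for $\Psi$ in any algebra, the universal player can give $y$ the value of $\tau[y]$. At the end of such a play, $E$-related terms have equal values. Since $\chi$ is monotone in its disequations, it is false by (R5).

\textbf{From (ii) to (iii).} This is trivial.

\textbf{From (iii) to (i).} Let the universal player follow a winning strategy in $A_N$. During the play we record, for each variable $z$, a representative $\eta(z)\in T$ of its value. For a universal variable we take any representative. For an existential variable $x$ we let $\eta(x)$ be a generator that occurs at depth $\leq2N$ in none of the earlier representatives, and we play its class. There is such a generator since $|C|>NB$. At the end, extend $\eta$ to terms, and define equivalence relations on $\U$ by
$$s\mathrel{E_j}t\quad\Leftrightarrow\quad\eta(s)\sim_{2N-j}\eta(t)\qquad(0\leq j\leq N).$$
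We have $E_0\subseteq\dots\subseteq E_N$ and $|\U|\leq N$, so $E_j=E_{j+1}$ for some $j<N$. Put $E=E_j$ and $k=2N-j>N$. We check that $E$ is a refutation.

If $f(\vec{s})\mathrel{E}g(\vec{t})$, then $f=g$ and $\eta(s_i)\sim_{k-1}\eta(t_i)$. As $E_{j+1}=E$, this gives (R1). Existential variables receive distinct generators, which gives (R2). The universal player has won, so $\chi$ is false when $\approx$ is read as $E_0$. Since $E_0\subseteq E$, this gives (R5). For the other two conditions we use the following observation.
\begin{quote}
If there is a path of length $d\leq N$ from $[s]$ to $[t]$, then $\eta(s)$ has a subterm $s'$ at depth $d$ with $s'\sim_{k-d}\eta(t)$.
\end{quote}
For $d=0$ this is the definition of $E$. Suppose a path of length $d+1$ ends with the edge from $[f(\vec{t})]$ to $[t_i]=[t]$. By induction $\eta(s)$ has a subterm $s'\sim_{k-d}\eta(f(\vec{t}))$ at depth $d$. The $i$-th argument of $s'$ is $\sim_{k-d-1}$-related to $\eta(t_i)$, and so to $\eta(t)$.

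A shortest cycle would have a length $d$ with $1\leq d\leq N$. It would yield a term with the same colour as one of its subterms at depth $d$, which is impossible. This proves (R3). If $[x]$ is reachable from $[y]$ as in (R4), then the generator $\eta(x)$ occurs in $\eta(y)$ at depth $\leq N$. By the choice of $\eta(x)$, the variable $x$ does not come after $y$. This proves (R4).
\end{proof}

\begin{theorem}\label{thm.upper}
Let $\Fs$ have level $\ell\geq1$. Satisfiability of $\MLMS(\Fs)$-formulas is in \coNEXP. Every satisfiable $\MLMS(\Fs)$-formula of length $n$ has a finite tree model with a constant domain of at most $\exp_\ell(O(n))$ objects.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem.tab} and~\ref{lem.const}, $\phi$ is satisfiable iff $S_\phi$ is. Put $S_\phi$ in standard form, of length $N=2^{O(n)}$. By Lemma~\ref{lem.neg}, $\phi$ is unsatisfiable iff this sentence has a refutation, which can be guessed and checked in time polynomial in $N$. If $\phi$ is satisfiable, then $A_N\vDash S_\phi$, and Lemma~\ref{lem.tab} gives a finite tree model over $A_N$.
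\end{proof}

\section{Lower bounds}\label{sec.low}

Both parts of Theorem~\ref{thm.upper} are matched by one construction: a formula of length $O(m)$ saying that a certain graph has no path of length $2^m$ between given points. We halve paths as in \cite{Savitch70}. The usual way to merge the two recursive calls into one \cite{SM73} would put unnegated equations into $S_\phi$, which we cannot do. Instead, box formulas will store the arguments of a call in the extension of a unary predicate $P$, and diamond formulas will read them back.

\begin{definition}
A \textit{rule} is a pair $(s,t)$ of terms in the variables $x_1,x_2,y_1,y_2,z$. A \textit{task} consists of a finite non-empty set $\Pi$ of rules and four terms $p_1,\dots,p_4$ in $y_1,y_2,z$. Let $A$ be an algebra, and let $z$ have the value $e\in A$. There is a \textit{step} from $(a_1,a_2)$ to $(b_1,b_2)$ if, for some rule $(s,t)\in\Pi$ and some values of $y_1,y_2$ in $A$, the terms $s,t$ take the values $b_1,b_2$ when $x_i\mapsto a_i$. The task is \textit{$m$-solvable in $(A,e)$} if, for some values of $y_1,y_2$ in $A$, there is a path of exactly $2^m$ steps from the value of $(p_1,p_2)$ to the value of $(p_3,p_4)$.
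\end{definition}

The values of $y_1,y_2$ are chosen anew at each step. A path in a subalgebra is also a path in the larger algebra. Given a task, define:
\begin{align*}
\apart(s,t)&=\Diamond(Ps\land\neg Pt)\\
\post(t_1,t_2,t_3,t_4)&=\Box(Pt_1\land\Box(Pt_2\land\Box(Pt_3\land\Box Pt_4)))\\
\call(\chi)&=\Diamond^{x_1}(Px_1\to\Diamond^{x_2}(Px_2\to\Diamond^{x_3}(Px_3\to\Diamond^{x_4}(Px_4\to\Diamond\chi))))\\[4pt]
\nu_0&=\textstyle\bigwedge_{(s,t)\in\Pi}\Diamond^{y_1}\Diamond^{y_2}\big(\apart(x_3,s)\lor\apart(x_4,t)\big)\\
\nu_{i+1}&=\Diamond^{y_1}\Diamond^{y_2}\big((\post(x_1,x_2,y_1,y_2)\lor\post(y_1,y_2,x_3,x_4))\land\call(\nu_i)\big)\\
\theta_m&=\Diamond^{y_1}\Diamond^{y_2}\big(\post(p_1,p_2,p_3,p_4)\land\call(\nu_m)\big)
\end{align*}
Since $\nu_i$ occurs once in $\nu_{i+1}$, the length of $\theta_m$ is linear in $m$ plus the length of the task. It has one predicate and eight variables, counting the one hidden in $\Box$ and $\Diamond$.

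\begin{lemma}\label{lem.task}
\begin{itemize}
\item[(1)] If $\M,w,\sigma\vDash\theta_m$ in an increasing domain model, then the task is not $m$-solvable in $(D_w,\sigma(z))$.
\item[(2)] If the task is not $m$-solvable in $(A,\sigma(z))$, then $\theta_m$ is realizable over $(A,\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with three observations. In the first two, $b_j=\sigma(t_j)$ for $1\leq j\leq4$.

(a) \textit{If $\M,w,\sigma\vDash\post(\vec{t})\land\call(\chi)$, then $\M,v,\sigma[\vec{x}\mapsto\vec{b}]\vDash\chi$ for some $v$ with $D_w\subseteq D_v$.} Instantiate $x_1,\dots,x_4$ in $\call(\chi)$ by $b_1,\dots,b_4$ in turn. The world reached after $j$ instantiations is $j$ steps from $w$, so $P$ holds of $b_j$ there, by $\post(\vec{t})$ and rigidity. Hence each implication passes on to its consequent.

(b) \textit{If $\chi$ is realizable over $(A,\sigma[\vec{x}\mapsto\vec{b}])$, then $\post(\vec{t})\land\call(\chi)$ is realizable over $(A,\sigma)$.} If $\chi$ is realized at $v$, add a chain of new worlds $w_0Rw_1R\cdots Rw_4Rv$, with $\rho(P,w_j)=\{b_j\}$ for $j\geq1$. Both formulas hold at $w_0$, since the $j$-th implication is vacuously true at $w_j$ unless $x_j$ has the value $b_j$.

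(c) \textit{If each $\chi_j$ is realizable over $(A,\sigma[y\mapsto b])$ for every $b\in A$, then $\bigwedge_j\Diamond^y\chi_j$ is realizable over $(A,\sigma)$.} Put disjoint copies of the models under a new root.

Call a tuple $(a_1,a_2,a_3,a_4)$ \textit{$i$-connected} if a path of exactly $2^i$ steps leads from $(a_1,a_2)$ to $(a_3,a_4)$. We prove two claims by induction on $i$.

\textit{If $\M,w,\sigma\vDash\nu_i$, then $\sigma(\vec{x})$ is not $i$-connected in $D_w$.} Suppose it is. For $i=0$, take the rule and the values of $y_1,y_2$ that give the step. Then $\nu_0$ makes $\apart$ true of two terms with the same value, which is impossible. For $i+1$, instantiate $(y_1,y_2)$ by the midpoint of the path. At the world reached, $\call(\nu_i)$ holds together with one of the two $\post$ formulas, and the arguments of either are $i$-connected. By (a), this contradicts the induction hypothesis.

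\textit{If $\sigma(\vec{x})$ is not $i$-connected in $A$, then $\nu_i$ is realizable over $(A,\sigma)$.} For $i=0$, for each rule and all values of $y_1,y_2$, one of the two $\apart$ formulas has arguments with different values, and is thus realizable. Now apply (c) twice. For $i+1$, for all values of $y_1,y_2$, the arguments of one of the two $\post$ formulas are not $i$-connected. Apply the induction hypothesis, then (b), and then (c) twice.

Part (1) follows from (a) and the first claim. Part (2) follows from the second claim, (b) and (c).
\end{proof}

We next code words by terms. At level $2$, let $f_0,f_1$ be two of the unary symbols. At level $3$, fix $g\in\Fs$ of arity at least two, write $g(s,t)$ for $g(s,t,z,\dots,z)$, and put $f_0(t)=g(t,z)$ and $f_1(t)=g(t,g(z,z))$. For a binary word $\alpha$, define $t\cdot\alpha$ by $t\cdot\epsilon=t$ and $t\cdot\alpha i=f_i(t\cdot\alpha)$. Its length is $|t|+O(|\alpha|)$. In the term algebra $T_z=T(\{z\})$, where $z$ denotes itself, $z\cdot\alpha=z\cdot\beta$ holds only if $\alpha=\beta$. Words over larger alphabets are handled by a binary code of fixed block length.

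\begin{theorem}\label{thm.hard}
If $\Fs$ has level $2$ or $3$, then satisfiability of $\MLMS(\Fs)$-formulas is \coNEXP-complete, over increasing and over constant domains. Hardness holds with one unary predicate and eight variables.
\end{theorem}
\begin{proof}
The upper bound is given by Theorem~\ref{thm.upper} and Lemma~\ref{lem.const}. For hardness we use the textbook simulation of Turing machines by Post's correspondence problem (cf.\ \cite{HU79}), keeping track of lengths.

Let $X\in\NEXP$. Take a one-tape machine for $X$, write its configurations as words with end markers, and add rewriting rules that erase everything around the accepting state $\mathsf{acc}$. We obtain a finite string rewriting system over an alphabet $\Sigma$, all of whose rules have non-empty sides, with the following property. From an input one can compute, in polynomial time, a word $\gamma$ and a number $q$ in unary such that the input is in $X$ iff $\gamma\to^*\mathsf{acc}$. Moreover, in that case there is a derivation with at most $2^q$ steps whose words have length at most $2^q$.

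Let $\#$ be a new letter. The \textit{dominoes} are the rewriting rules $(\lambda,\mu)$, the pairs $(a,a)$ for $a\in\Sigma\cup\{\#\}$, and $(\epsilon,\epsilon)$. A sequence of dominoes is a \textit{match} if the concatenations $\alpha$ and $\beta$ of its left and right sides satisfy
$$\gamma\,\#\,\beta=\alpha\,\mathsf{acc}\,\#.$$
A derivation $\gamma=\gamma_0\to\dots\to\gamma_k=\mathsf{acc}$ gives a match with $\alpha=\gamma_0\#\cdots\gamma_{k-1}\#$ and $\beta=\gamma_1\#\cdots\gamma_k\#$. If the input is in $X$, at most $2^q(2^q+1)$ dominoes are needed. Padding with $(\epsilon,\epsilon)$ gives a match with exactly $2^m$ dominoes, where $m=2q+1$.

Conversely, cut a match at its dominoes $(\#,\#)$. Then $\alpha=\alpha_1\#\cdots\#\alpha_{k+1}$ and $\beta=\beta_1\#\cdots\#\beta_{k+1}$, with $\alpha_i\to^*\beta_i$. Comparing the blocks between the letters $\#$ gives
$$(\gamma,\beta_1,\dots,\beta_k,\beta_{k+1})=(\alpha_1,\dots,\alpha_k,\alpha_{k+1}\mathsf{acc},\epsilon).$$
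So $\beta_{k+1}$ is empty, hence so is $\alpha_{k+1}$, and the derivations combine to $\gamma\to^*\mathsf{acc}$.

Now consider the task with a rule $(x_1\cdot\lambda,\ x_2\cdot\mu)$ for each domino $(\lambda,\mu)$, and with
$$\vec{p}=(z,\ z\cdot\gamma\#,\ y_1,\ y_1\cdot\mathsf{acc}\#).$$
A sequence of dominoes leads from $(p_1,p_2)$ to $(z\cdot\alpha,\ z\cdot\gamma\#\beta)$. If the input is in $X$, the task is therefore $m$-solvable in every $(A,e)$, and $\theta_m$ is unsatisfiable by Lemma~\ref{lem.task}(1). Otherwise there is no match, so the task is not $m$-solvable in $(T_z,z)$. Then $\theta_m$ has a constant domain model by Lemma~\ref{lem.task}(2).
\end{proof}

\begin{remark}
An open tableau in the sense of \cite{Wang17} is a certificate of satisfiability of size $2^{n^{O(1)}}$, checkable in time polynomial in its size. At levels $2$ and $3$ no system of such certificates exists, unless $\NEXP=\coNEXP$.
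\end{remark}

\begin{theorem}\label{thm.size}
Let $\Fs$ have level $\ell\geq1$. For each $m\geq1$ there is a satisfiable $\MLMS(\Fs)$-formula of length $O(m)$, with one unary predicate and eight variables, all of whose increasing domain models have at least $\exp_\ell(m)$ objects.
\end{theorem}
\begin{proof}
Take $\theta_m$ for the following task.
$$\begin{array}{|c|l|l|}
\hline
\ell&\text{rules}&\vec{p}\\
\hline
1&(x_1,x_2),\quad(x_1,f(x_2))&(y_1,\ f(y_1),\ y_2,\ y_2)\\
2&(x_1,x_2),\quad(f_i(x_1),f_j(x_2))\text{ for }i,j\in\{0,1\}&(f_0(y_1),\ f_1(y_1),\ y_2,\ y_2)\\
3&(g(x_1,y_1),g(x_2,y_2)),\quad(g(y_1,x_1),g(y_2,x_2))&(z,\ g(z,z),\ y_2,\ y_2)\\
\hline
\end{array}$$
In $T_z$, every pair reachable from a value of $(p_1,p_2)$ has different components. For $\ell=1$ the second component is the longer one, and for $\ell=2,3$ each rule sends different terms to different terms. So $\theta_m$ is satisfiable by Lemma~\ref{lem.task}(2).

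Now let $\M,w,\sigma\vDash\theta_m$ and $e=\sigma(z)$. By Lemma~\ref{lem.task}(1), every pair reachable in $D_w$ in $2^m$ steps from a value of $(p_1,p_2)$ has different components.

For $\ell=1$, it follows that $a\neq f^j(a)$ for all $a\in D_w$ and $1\leq j\leq2^m$. So $e,f(e),\dots,f^{2^m}(e)$ are distinct.

For $\ell=2$, two different binary words of length $2^m$ have, in some order, the forms $\alpha0\beta$ and $\alpha1\beta'$. Start with $y_1\mapsto e\cdot\alpha$, append $\beta$ and $\beta'$ letter by letter, and pad with the first rule. This shows that $e\cdot\alpha0\beta\neq e\cdot\alpha1\beta'$. So $D_w$ has at least $2^{2^m}$ elements.

For $\ell=3$, consider the complete binary trees of depth $2^m$, with $g$ at the inner nodes and one of the terms $z$, $g(z,z)$ at each leaf. There are $\exp_3(m)$ of them. Given two different ones, there is a leaf at which one has $z$ and the other $g(z,z)$. Walk from this leaf to the root in both trees. Each move is a step by one of the two rules, with the values of the two sibling subtrees as $y_1$ and $y_2$. So the two trees have different values in $D_w$.
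\end{proof}

Theorems~\ref{thm.upper} and~\ref{thm.size} together give the bounds $\exp_\ell(\Theta(n))$ announced in the introduction.

\section{Equality}\label{sec.eq}

\subsection{Increasing domains}

Over increasing domains, $\Diamond^y$ need only range over the objects generated by the witnesses chosen so far. With one unary symbol, these algebras have short descriptions.

\begin{theorem}\label{thm.inc}
If $\Fs$ has level $0$ or $1$, then satisfiability of $\MLMSEQ(\Fs)$-formulas over increasing domains is \PSPACE-complete.
\end{theorem}
\begin{proof}
It suffices to prove the upper bound for $\Fs=\{f\}$, since an unused $f$ can be interpreted as the identity. Let $\phi$ be clean, in positive normal form and of length $n$. We may assume that it has a free variable, by adding a conjunct $z\approx z$. Say that $\Gamma$ is \textit{realizable above} $(A,\sigma)$ if $\M,w,\sigma\vDash\Gamma$ for some increasing domain model in which $A$ is a subalgebra of $D_w$. This holds iff
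\begin{itemize}
\item[($\star$)] there are a resolution $\Delta$ of $\Gamma$, an algebra $A'$ extending $A$, and $a_1,\dots,a_k\in A'$, such that $A',\sigma\vDash L(\Delta)$ and, for all $\Diamond^y\psi\in\Delta$ and $b\in A'$, the set $\Delta_\psi$ is realizable above $(A',\sigma[\vec{x}\mapsto\vec{a},y\mapsto b])$.
\end{itemize}
The proof follows that of Lemma~\ref{lem.tab}. From left to right, take for $A'$ the subalgebra of $D_w$ generated by $A$ and the witnesses $\vec{a}$. In particular, only such extensions need to be considered. From right to left, rename objects so that the algebras of any two of the given models meet exactly in $A'$. As $f$ is unary, their union with $A'$ is an algebra. The new root gets the local domain $A'$, which is contained in the local domain of each successor.

\textbf{Sketches.} A \textit{sketch} is a finite set of \textit{nodes}, where each node $v$ carries either a \textit{ray} or a \textit{segment} of some length $d\geq1$ leading to a node $v'$, possibly $v$ itself. Its algebra consists of the nodes and of new points for each segment and ray. A segment contributes $d-1$ points, forming an $f$-path of length $d$ from $v$ to $v'$. A ray contributes an infinite $f$-path from $v$.

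There are two \textit{operations} on sketches. A \textit{split} turns an inner point of a segment or ray into a node, and leaves the algebra unchanged. An \textit{attachment} adds a new node with its segment or ray, and extends the algebra.

Let $A$ be the algebra of a sketch, where we allow $A=\emptyset$. Every extension of $A$ generated by one more element $a$ can be produced by at most two operations, with $a$ becoming a node. If $a\in A$, at most one split is needed. If $a\notin A$ and the sequence $a,f(a),f^2(a),\dots$ enters $A$, make the entry point a node and attach $a$. Otherwise this sequence is a ray, a cycle, or a path into a cycle, and one or two attachments suffice.

\textbf{The game.} Verifier \textit{assigns} a variable by performing at most two operations and choosing a node. Falsifier assigns a variable by performing at most one split and choosing a node, so he can reach exactly the elements of the current algebra.

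Starting from the empty sketch, Verifier assigns the free variables of $\phi$, and $\Gamma$ is set to $\{\phi\}$. In each round she chooses a resolution $\Delta$ of $\Gamma$ and assigns $x_1,\dots,x_k$. She loses if $L(\Delta)$ is false. Otherwise she wins if $\Delta$ has no diamond formula. In the remaining case Falsifier chooses $\Diamond^y\psi\in\Delta$ and assigns $y$, and play continues with $\Delta_\psi$. By ($\star$) and induction on modal depth, Verifier has a winning strategy iff $\phi$ is satisfiable. No variable is assigned twice in a play, so a play has at most $2n$ operations.

\textbf{Bounding the lengths.} Two sketches are \textit{$h$-similar} if they differ only in the lengths of segments, and corresponding lengths are equal or both at least $h$.

If two sketches are $2h$-similar, then every operation on one is matched by an operation of the same kind on the other, with $h$-similar results. Indeed, attachments, splits of rays and splits of segments of equal length are copied. Suppose a segment of length $d\geq2h$ is split as $d_1+d_2$, and its counterpart has length $d'\geq2h$. If some $d_i<h$, give the corresponding part the same length $d_i$; the other part is then longer than $h$ on both sides. Otherwise split $d'$ as $h+(d'-h)$.

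Moreover, $(n+1)$-similar sketches satisfy the same equations $f^i(v)=f^j(v')$ for nodes $v,v'$ and $i,j\leq n$. This is because at most $n$ applications of $f$ lead, in both sketches, to the same node or to the same offset in the same segment or ray.

Put $H=(n+1)4^n$. Copying moves as above shows that the winner of a position does not change when its sketch is replaced by an $H$-similar one. Suppose all current lengths are at most $H$. An operation can create a longer segment only by an attachment or by splitting a ray, and using the length $H$ instead gives an $H$-similar result. So both players may be restricted to lengths at most $H$. With lengths in binary, the restricted game has positions of polynomial size and plays of polynomial length, and $L(\Delta)$ can be evaluated in polynomial time. Hence the winner is determined in alternating polynomial time, that is, in \PSPACE.
\end{proof}

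Together with Lemma~\ref{lem.const}, this completes the equality-free column of the table.

\begin{corollary}\label{co.one}
If $\Fs$ has level $0$ or $1$, then satisfiability of $\MLMS(\Fs)$-formulas is \PSPACE-complete, over increasing and over constant domains.
\end{corollary}

\subsection{Constant domains}

Over constant domains, the language with equality has access to the whole first-order theory of the algebra, and satisfiability depends on nothing else.

\begin{proposition}\label{prop.transfer}
Let $\mathcal{K}$ be any class of algebras. Satisfiability of $\MLMSEQ(\Fs)$-formulas in constant domain models with algebra in $\mathcal{K}$ reduces in exponential time to satisfiability in $\mathcal{K}$ of first-order sentences over $\Fs$ and $\approx$. There is a polynomial-time reduction in the other direction.
\end{proposition}
\begin{proof}
The first reduction is $\phi\mapsto S_\phi$. For the second, translate prenex formulas by $\chi^*=\chi$ for quantifier-free $\chi$, and
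$$(\exists x\,\chi)^*=\Diamond\top\land\Box^x\chi^*,\qquad\qquad(\forall x\,\chi)^*=\Diamond^x\chi^*.$$
The truth of an equation does not depend on the world. So, by induction, if $\chi^*$ is true under $\sigma$ at some world of a model with constant domain $A$, then $A,\sigma\vDash\chi$. Conversely, $\chi^*$ and $\chi$ agree in the model over $A$ with a single reflexive world.
\end{proof}

We use the known fact that satisfiability of first-order sentences with equality, one unary function symbol and no predicates is \TOWER-complete. The upper bound comes from Rabin's interpretation in the monadic theory of the binary tree \cite{Rabin69}; for the lower bound see \cite{CH90}. Both arguments are presented in \cite[Section 7.2]{BGG97}.

\begin{theorem}\label{thm.con}
Over constant domains, satisfiability of $\MLMSEQ(\Fs)$-formulas is \PSPACE-complete if $\Fs$ has level $0$, and \TOWER-complete if $\Fs$ has level $1$.
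\end{theorem}
\begin{proof}
Level $1$ follows from Proposition~\ref{prop.transfer} and the fact above. At level $0$, $S_\phi$ is a sentence of pure equality with quantifier rank at most $n$. So if it has a model, it has one with at most $n$ elements. An alternating machine guesses the size and evaluates $S_\phi$ by following the recursive definition of $S$, without writing the sentence down. Each branch takes polynomial time.
\end{proof}

\subsection{Larger signatures}

Gurevich \cite{Gurevich76} (see also \cite[Chapter 4]{BGG97}) proved that satisfiability is $\Pi^0_1$-complete for sentences $\forall x\,\chi$, where $\chi$ is a Boolean combination of equations in the single variable $x$. This holds over two unary function symbols, and also over one binary function symbol.

\begin{theorem}\label{thm.und}
If $\Fs$ has level $2$ or $3$, then satisfiability of $\MLMSEQ(\Fs)$-formulas is $\Pi^0_1$-complete, over increasing and over constant domains. Hardness holds with one variable, one modality and no predicates.
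\end{theorem}
\begin{proof}
The translation into two-sorted first-order logic \cite{Wang17} extends to terms, and the conditions on models are first-order. This gives membership in $\Pi^0_1$. For hardness, take $\forall x\,\chi$ as above, simulating a binary symbol by $g(s,t,\dots,t)$ if necessary. If $\Diamond^x\chi$ is true at $w$, then the algebra $D_w$ satisfies $\forall x\,\chi$. If $A\vDash\forall x\,\chi$, then $\Diamond^x\chi$ is true at a single reflexive world over $A$.
\end{proof}

\section{Non-rigid symbols}\label{sec.nr}

Knowing the value of $c$ is expressed by $\Box^x(c\approx x)$, where $c$ may denote different objects at different worlds. So let us add a countable set $\Gs$ of \textit{non-rigid} function symbols, of any arities including $0$. Each world $w$ interprets them by operations on $D_w$, and the terms in an atomic formula are evaluated at the current world. The word \textit{algebra} still refers to $\Fs$ alone.

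\begin{theorem}
The complexity classifications in Theorems~\ref{thm.hard}, \ref{thm.inc}, \ref{thm.con}, \ref{thm.und} and Corollary~\ref{co.one} remain true when non-rigid symbols are added.
\end{theorem}
\begin{proof}
The lower bounds are inherited. Membership in $\Pi^0_1$ follows as before, giving the symbols of $\Gs$ a world argument.

Lemma~\ref{lem.const} also persists. At $(w,h)$, let $g\in\Gs$ send a tuple $\vec{t}$ from $T_h$ to a generator $c$ such that $h(c)$ is the value of $g$ on $h(\vec{t})$ at $w$, and define $g$ arbitrarily on other tuples. Then $h$ still commutes with the evaluation of terms.

\textbf{With equality.} We use Ackermann's reduction \cite{Ack54} at each world. Given a resolution $\Delta$, take a new variable $u_t$ for each subterm $t$ of its literals whose head is in $\Gs$. Let $s^\circ$ result from $s$ by replacing the maximal such subterms by their variables. Let $L^\circ(\Delta)$ be $L(\Delta)$ with each term $s$ replaced by $s^\circ$, conjoined with
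$$\textstyle\bigwedge_i s_i^\circ\approx t_i^\circ\ \to\ u_{g(\vec{s})}\approx u_{g(\vec{t})}$$
for all such subterms $g(\vec{s})$, $g(\vec{t})$ with the same head. Then $A,\sigma\vDash\exists\vec{u}\,L^\circ(\Delta)$ iff the predicates and the symbols of $\Gs$ can be interpreted on $A$ so that the literals of $\Delta$ hold under $\sigma$.

Hence Lemma~\ref{lem.tab} holds with $\exists\vec{u}\,L^\circ(\Delta)$ in place of $L(\Delta)$. In ($\star$) and in the game, the values of $\vec{u}$ are chosen together with the witnesses, and $L^\circ(\Delta)$ is tested afterwards. Each new variable corresponds to an occurrence of a symbol of $\Gs$ in $\phi$, so there are still at most $n$ variables along a branch or play. The proofs of Theorems~\ref{thm.inc} and~\ref{thm.con} and of Corollary~\ref{co.one} now apply unchanged.

\textbf{Without equality.} It remains to prove the \coNEXP\ bound, for which we need a negative sentence. If neither $s$ nor $t$ contains a symbol of $\Gs$, let $\diff(s,t)$ be $s\not\approx t$. Otherwise, let it be $\bigvee_i\diff(s_i,t_i)$ if $s=g(\vec{s})$ and $t=g(\vec{t})$ for the same $g\in\Fs\cup\Gs$, and $\top$ if not. Define $S'_\phi$ like $S_\phi$, with $\diff(s_i,t_i)$ in place of $s_i\not\approx t_i$. It is a negative sentence over $\Fs$, computable in time $2^{O(n)}$. By Lemma~\ref{lem.neg}, it suffices to show that $\phi$ and $S'_\phi$ are equisatisfiable.

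If $s$ and $t$ have different values at a world, then $\diff(s,t)$ holds, by induction on terms. So the first half of the proof of Lemma~\ref{lem.tab} shows that the algebra of any constant domain model of $\phi$ satisfies $S'_\phi$.

Conversely, suppose $S'_\phi$ is satisfiable. It then holds in a finite algebra, which is a homomorphic image of $T=T(\mathbb{N})$. A negative sentence that holds in a homomorphic image of $T$ holds in $T$, so $T\vDash S'_\phi$. Follow the second half of the proof of Lemma~\ref{lem.tab} over $T$. At each new root, interpret the symbols of $\Gs$ by injections with pairwise disjoint ranges. Choose these ranges among the generators that do not occur in the values of the finitely many variables in the literals of $\Delta$.

Then $\diff(s,t)$ implies that $s$ and $t$ have different values. In the first case of the definition this is clear, and in the second it follows by induction from injectivity. In the third case there are two possibilities. Either the terms have different function symbols at their heads, and these have disjoint ranges. Or one is a variable, and only the value of the other contains a generator from the chosen ranges. So the literals of $\Delta$ hold at the root, and the rest of the construction is as before.
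\end{proof}

\section{Future work}

Our function symbols obey no laws. Composition of plans, however, is associative, and decryption cancels encryption. With equality and constant domains, Proposition~\ref{prop.transfer} reduces decidability over such a class of algebras to that of its first-order theory. Without equality only negative sentences arise, so more equational theories should give decidable logics, and it would be good to know which. We have not determined the size of smallest models when non-rigid symbols are present, nor the least number of worlds that a model needs. Finally, Lemma~\ref{lem.tab} depends on the fact that each instance of a universal quantifier may use a successor of its own. This fails for the bundle $\forall x\Box$, and function symbols in the other decidable fragments of \cite{LPRW23,JP25} will need a different method.

\end{document}
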